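# Connectivity of Mutual Near Neighbor Graphs for Gaussian and Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

## Abstract

We ask how large $k$ must be before each of $M$ independent Gaussian points in $\mathbb R^n$ is among the $k$ nearest neighbors of some other point, and before the mutual $k$-nearest neighbor graph is connected. For densities bounded above and below on a regular compact set, $k$ of order $\log M$ is known to suffice. We show that this remains true for the Gaussian distribution in the plane but fails in every fixed dimension $n\ge3$. There the two thresholds coincide with probability tending to one and have order $(\log M)^{n-1}(\log\log M)^{-(n-1)/2}$. After an explicit normalization, they converge in law to the reciprocal of an exponential variable. For any fixed log-concave density in dimension $n\ge2$, we prove that $M^{(n-1)/(2n-1)}$ neighbors suffice up to a power of $\log M$. One such density attains this exponent along a sequence of sample sizes.

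**keywords:** nearest neighbor; connectivity; gaussian; log-concave; random geometry

## 1 Introduction

Let $X_1,\dots,X_M$ be independent points with density $p$ on $\mathbb R^n$, and let every point list its $k$ nearest neighbors. A point that appears on no list is called an *antihub* [14]. The *mutual graph* joins two points when each lists the other. We study the least $k$ for which there is no antihub, denoted by $K_{\rm in}$, and the least $k$ for which the mutual graph is connected, denoted by $K_{\rm mut}$. The density and the dimension are fixed, and $M\to\infty$.

Both numbers have a statistical meaning. Components of the mutual graph are used as clusters [4, 11], and points that are seldom listed are flagged as outliers [9]. The thresholds say when a sample from a single Gaussian population stops producing spurious clusters and unlisted points.

The question is suggested by the work of Liitiäinen [10]. For the Gaussian distribution, high moments of the nearest neighbor distance turn out to come from a thin outer layer, in which the density changes by a constant factor across a single nearest neighbor ball. This has a consequence that the moments do not register. A point beyond the layer finds its neighbors by looking inward, but those neighbors have many closer points further in, so they may not list it in return.

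We show that this effect decides connectivity as soon as $n\ge3$. For the standard Gaussian distribution in these dimensions, $K_{\rm in}=K_{\rm mut}$ with probability tending to one, and for every $t>0$,

$$P\left(K_{\rm mut}\le 2nV_n\,t\left(\frac{\log M}{\sqrt{2\pi(n-1)\log\log M}}\right)^{n-1}\right)\to e^{-1/t},\tag{1}$$

where $V_n$ is the volume of the unit ball. Thus the familiar choice $k=c\log M$ fails for every $c$, and there is no sharp threshold. We also determine the worst possible growth exponent of $K_{\rm mut}$ for a fixed log-concave density (see Section 3).

## 2 Definitions

Throughout, $n\ge2$, the norm is Euclidean, $B(x,t)$ is a closed ball and $\sigma$ is surface measure. We abbreviate

$$L=\log M,\qquad \ell=\log\log M,\qquad m=n-1.$$

An event holds *whp* if its probability tends to one as $M\to\infty$.

The rank $\rho(i,j)$ equals $k$ when $X_j$ is the $k$-th nearest neighbor of $X_i$. Ties have probability zero. The directed $k$-nearest neighbor graph has an arrow from $X_i$ to $X_j$ when $\rho(i,j)\le k$, and $K_{\rm dir}$ is the least $k$ for which it is strongly connected. The mutual graph $G_k$ has an edge when both arrows are present. An antihub has no incoming arrow, so

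$$K_{\rm in}\le K_{\rm dir}\le K_{\rm mut}.\tag{2}$$

We write $U_k$ for the number of antihubs and $J_k$ for the number of points outside a largest component of $G_k$.

The expected number of sample points in a set $S$ is $\mu(S)=M\int_Sp(x)\,dx$. We put

$$\mu_x(t)=\mu(B(x,t)),\qquad \mu_{ij}=\mu_{X_i}(\|X_i-X_j\|).$$

Given $X_i$ and $X_j$, the variable $\rho(i,j)-1$ is binomial with parameters $M-2$ and $\mu_{ij}/M$.

Our limit theorems concern densities of the form

$$p(x)=c_\psi e^{-\psi(x)},\qquad \psi(tx)=t^\beta\psi(x)\quad(t\ge0),\tag{3}$$

where $\beta>0$, and $\psi$ is positive and twice continuously differentiable away from the origin. Up to translation, this class contains every nondegenerate Gaussian density. Set

$$a_\psi=\int_{\{\psi=1\}}\|\nabla\psi\|^{n-1}\,d\sigma\tag{4}$$

and

$$\kappa_M=\frac{2a_\psi L^m}{(8\pi m\ell)^{m/2}},\qquad \lambda_k=\frac{2a_\psi L^m}{k\,(8\pi\log k)^{m/2}}.\tag{5}$$

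The letter $c$ stands for a positive constant that may change between occurrences. It may depend on $n$, $p$ and other fixed parameters, but not on $M$ or $k$. We write $c(n)$ when it depends on $n$ alone. Inequalities are asserted for all sufficiently large $M$. The relation $a\sim b$ means that $a/b\to1$, uniformly over the stated ranges.

## 3 Main Results and Previous Work

Brito, Chávez, Quiroz and Yukich [4] proved that $k$ of order $\log M$ connects the mutual graph when the density is bounded above and below on a sufficiently regular compact connected support. For uniform points in the plane, explicit constants are due to Balister, Bollobás, Sarkar and Walters [1] and to Ball [2].

**Theorem 1** ([1, 2]). *Take a Poisson process of unit intensity in a square of area $M$, and let $k=\lfloor c\log M\rfloor$. If $c<0.7209$, then whp the directed graph is not strongly connected. If $c>0.9684$, then whp the mutual graph is connected.*

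Ball also conjectured that in this model the obstruction in both graphs is a vertex, or a very small cluster, with no incoming arrow. Maier, Hein and von Luxburg [11] allow more general densities, but they discard the points of low estimated density before computing components. For Gaussian samples, Penrose [12] found the limit law of the connectivity threshold when points are joined within a common radius. That threshold is a distance and does not determine the ranks. We are not aware of earlier asymptotics for the quantities in (2) for a Gaussian sample with its tails retained.

Our main result is the following.

**Theorem 2.** *Assume (3). If $n\ge3$, then whp*

$$K_{\rm in}=K_{\rm dir}=K_{\rm mut},$$

*and for every $t>0$,*

$$P(K_{\rm mut}\le t\kappa_M)\to e^{-1/t}.$$

*If $n=2$, then $K_{\rm mut}\le c\log M$ whp, for some constant $c$.*

The order of $\kappa_M$ does not depend on the tail exponent $\beta$. For the Gaussian distribution with covariance $\Sigma$, the substitution $x=\sqrt2\,\Sigma^{1/2}\xi$ in (4) gives

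$$a_\psi=2^{n-1}\sqrt{\det\Sigma}\int_{\|\xi\|=1}(\xi^T\Sigma^{-1}\xi)^{n/2}\,d\sigma(\xi).$$

Taking $\Sigma=I$ yields (1). In three dimensions the normalization is then

$$\kappa_M=\frac{2\log^2M}{\log\log M}.$$

Since $\int(\xi^T\Sigma^{-1}\xi)^{-n/2}d\sigma=nV_n\sqrt{\det\Sigma}$, the Cauchy–Schwarz inequality shows that, among Gaussian distributions, $a_\psi$ is smallest exactly when $\Sigma$ is a multiple of the identity.

We can also count the points that are cut off below the threshold.

**Theorem 3.** *Assume (3) and $n\ge3$. There is a constant $c_*$ such that, if $k\ge c_*\log M$ and $k/\kappa_M\to0$, then $U_k/\lambda_k\to1$ and $J_k/\lambda_k\to1$ in probability. If $k/\kappa_M\to t\in(0,\infty)$, then $U_k=J_k$ whp, and $U_k$ converges in law to the Poisson distribution with mean $1/t$.*

One might now expect a power of $\log M$ to suffice for every log-concave density. This is false even in the plane.

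**Theorem 4.** *Let $n\ge2$ and $\eta=(n-1)/(2n-1)$. For every fixed log-concave density on $\mathbb R^n$, whp*

$$K_{\rm mut}\le M^\eta\log^{c(n)}M.$$

*Conversely, there are a radially symmetric log-concave density with bounded support and a sequence of sample sizes along which, whp,*

$$K_{\rm in}\ge M^\eta\log^{-2n-6}M.$$

No smoothness is assumed in Theorem 4. We do not determine the best power of the logarithm there, the best constant for $n=2$ in Theorem 2, or a rate of convergence in (1).

## 4 Outline of the Proof

The approximations in this section serve as motivation, and the definitions will be used in the proofs.

Assume (3). For $x\ne0$, let $\theta(x)=x/\psi(x)^{1/\beta}$, and define an inverse length scale, an inward direction and a *height* by

$$\gamma(x)=L^{1-1/\beta}\|\nabla\psi(\theta(x))\|,\qquad \nu(x)=-\frac{\nabla\psi(x)}{\|\nabla\psi(x)\|},\qquad h(x)=\log\frac{\gamma(x)^n}{Mp(x)}.\tag{6}$$

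Put $h(0)=-\infty$. Euler's identity gives $\theta^T\nabla\psi(\theta)=\beta$, so $\gamma(x)/L^{1-1/\beta}$ lies between two positive constants. Hence $h(x)=\psi(x)-L+O(\ell)$ for $x\neq0$. Also, $h$ increases along every ray from the origin. For the standard Gaussian density, $e^{-h}$ is a constant multiple of the variable $Y$ of [10], and the layer studied there is a set of bounded heights.

In the coordinates $y=x+z/\gamma(x)$, the measure $\mu$ has density close to $e^{-h(x)+\nu(x)^Tz}$. The masses of balls are therefore described by the function

$$f(t)=\int_{B(0,t)}e^{z^{(1)}}dz=t^n\int_{B(0,1)}e^{ty^{(1)}}dy\tag{7}$$

from [10], where $z^{(1)}$ is the first coordinate of $z$. A related exponential intensity describes the convex hull of a Gaussian sample [5].

Suppose that $x$ has height $H$. The rank of $x$ in the list of $y$ is about $e^{-H+\nu(x)^Tz}f(\|z\|)$. The positions from which $x$ would be listed thus have mass about $e^{-H}\Phi(ke^H)$, where

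$$\Phi(T)=\int_{\{z:\ e^{z^{(1)}}f(\|z\|)\le T\}}e^{z^{(1)}}dz.\tag{8}$$

We will show that $\Phi(T)\sim\sqrt T(4\pi\log T)^{m/4}$, and that the heights have intensity close to $a_\psi L^me^{-H}dH$. The expected number of antihubs should then be

$$a_\psi L^m\int e^{-H}\exp\left(-e^{-H}\Phi(ke^H)\right)dH\approx\lambda_k.$$

This is of order one when $k$ is of order $\kappa_M$. The dimension enters because $\kappa_M/L\to0$ for $n=2$, whereas $\kappa_M/L\to\infty$ for $n\ge3$.

To exclude all other obstructions, we consider a sequence $k=k(M)$ with

$$c_*L\le k\le L^{n-1/2}.\tag{9}$$

We put $h_k=\log k-(n+4)\log\ell$ and divide the space into

$$S_1=\{h\le-\ell-\tau\},\qquad S_2=\{-\ell-\tau<h\le h_k\},\qquad S_3=\{h>h_k\}.$$

The constants $\tau$ and $c_*$ are chosen in Sections 6 and 7. In $S_1$ the density varies by a bounded factor on the relevant balls, and overlapping balls connect the points. From $S_2$ one can descend to $S_1$ along edges of $G_k$. The points of $S_3$ are sparse, so each can be examined separately.

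The exponent in Theorem 4 comes from the same picture. Suppose that $\log p$ falls at rate $g$ across a sphere of radius about one. The sphere meets about $g^{n-1}$ cells of side $1/g$, and the outermost point needs $k$ of about this size. Since $p$ is bounded, however, a cell holds at most about $M/g^n$ points. The two quantities balance at $g^{n-1}=M^\eta$.

## 5 Auxiliary Results

The first two lemmas hold for every density. Uniform estimates over balls were used in a similar way by Chaudhuri and Dasgupta [6]. Fix $c_0=16(n+2)$.

**Lemma 1.** *The following event $\mathcal E$ holds whp. Every ball $B$ with $\mu(B)\ge c_0L$ contains a sample point, and for all $i\ne j$ and all $k\ge c_0L$,*

$$\mu_{ij}\le k/2\ \Longrightarrow\ \rho(i,j)\le k\ \Longrightarrow\ \mu_{ij}\le4k.\tag{10}$$

*Proof.* Let $\#B$ be the number of sample points in $B$. Balls have Vapnik–Chervonenkis dimension $n+1$. By the relative deviation inequalities [3, Theorem 5.1], with probability at least $1-8(2M+1)^{n+1}e^{-b/4}$ every ball satisfies

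$$\mu(B)-\#B\le\sqrt{b\,\mu(B)},\qquad \#B-\mu(B)\le\sqrt{b\,\#B}.$$

Take $b=c_0L/4$, so that this probability tends to one. Then $\#B\ge\mu(B)/2$ whenever $\mu(B)\ge c_0L$, and $\mu(B)\ge\#B/2$ whenever $\#B\ge c_0L$. The ball defining $\mu_{ij}$ contains exactly $\rho(i,j)+1$ sample points, which gives (10). □

Define

$$r(x)=\min\{t:\ \mu_x(t)\ge c_0L\}.$$

This function is positive and 1-Lipschitz, and $\mu_x(r(x))=c_0L$.

**Lemma 2.** *Let $k\ge c_0L$, and let $C\subset\mathbb R^n$ be a connected set with $\mu_z(9r(z))\le k/2$ for all $z\in C$. On $\mathcal E$, all sample points in $\bigcup_{z\in C}B(z,r(z))$ belong to one component of $G_k$.*

*Proof.* Let $z\in C$. If $X_i$ and $X_j$ lie in $B(z,3r(z))$, then $\mu_{ij}$ and $\mu_{ji}$ are at most $\mu_z(9r(z))$, so the two points are adjacent. The ball $B(z,r(z))$ contains a sample point and hence determines one component. If $z'\in C$ and $\|z'-z\|\le r(z)$, then $B(z',r(z'))\subset B(z,3r(z))$, so $z'$ determines the same component. A locally constant function on $C$ is constant. □

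The constant in Theorem 2 comes from the next computation.

**Lemma 3.** *As $t\to\infty$ and $T\to\infty$,*

$$f(t)\sim(2\pi t)^{m/2}e^t,\qquad \Phi(T)\sim\sqrt T\,(4\pi\log T)^{m/4}.\tag{11}$$

*Proof.* Slicing the ball gives

$$f(t)=V_me^t\int_0^{2t}e^{-s}(s(2t-s))^{m/2}ds.$$

The first claim follows by dominated convergence, since $V_m\Gamma(m/2+1)=\pi^{m/2}$.

For the second claim, write $z=(w,u)\in\mathbb R\times\mathbb R^m$. Because $f(t)\ge ce^t$ for $t\ge1$, every point of the domain in (8) satisfies $w+\|z\|\le b$, where $b=\log T+O(1)$. If $w\le0$, this implies $\|u\|^2\le b(b+2|w|)$. The part of the integral with $w\le0$ is therefore $O(b^m)$.

For $f(\|u\|)\le T$, let $w(u)\ge0$ be the unique solution of

$$e^{w(u)}f(s(u))=T,\qquad s(u)=\sqrt{w(u)^2+\|u\|^2}.$$

Integration over $0\le w\le w(u)$ gives

$$\Phi(T)=\int_{\{f(\|u\|)\le T\}}e^{w(u)}du+O(b^m).$$

Put $w_0=w(0)$. By the first claim,

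$$w_0\sim\tfrac12\log T,\qquad e^{w_0}\sim\sqrt T\,(2\pi w_0)^{-m/4}.$$

We have $w(u)\le w_0$, and hence $w_0\le s(u)\le b\le3w_0$. Applying the first claim to the equation $e^{w(u)}f(s(u))=e^{w_0}f(w_0)$ gives, uniformly in $u$,

$$q(u):=w(u)+s(u)=2w_0-\frac m2\log\frac{s(u)}{w_0}+o(1).$$

Moreover, $s(u)-w(u)=\|u\|^2/q(u)$, so

$$w(u)=\frac{q(u)}2-\frac{\|u\|^2}{2q(u)}.$$

Substitute $u=\sqrt{w_0}\,v$. The last two displays show that $w(u)-w_0\le1-\|v\|^2/6$ on the whole domain. Any fixed $v$ eventually belongs to the domain and satisfies $s(u)/w_0\to1$, so that $w(u)-w_0\to-\|v\|^2/4$. Dominated convergence now yields

$$\Phi(T)\sim e^{w_0}(4\pi w_0)^{m/2}\sim\sqrt T\,(8\pi w_0)^{m/4}.\qquad\square$$

From here to the end of Section 9 we assume (3). The next two lemmas extend the small ball approximation and the asymptotic uniformity of $Y$ in [10] to this class of densities and to growing heights.

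**Lemma 4.** *Let $y=x+z/\gamma(x)$. Uniformly for $|h(x)|\le\ell^3$ and $\|z\|\le\ell^3$,*

$$h(y)=h(x)-\nu(x)^Tz+o(1),\qquad Mp(y)\sim\gamma(x)^ne^{-h(x)+\nu(x)^Tz}.\tag{12}$$

*In particular, for $0<t\le\ell^3$,*

$$\mu_x(t/\gamma(x))\sim e^{-h(x)}f(t).\tag{13}$$

*If $|h(x)|\le\ell^2$ and $0<\|z\|\le\ell^2$, then*

$$\mu_x(\|x-y\|)\sim e^{-h(x)}f(\|z\|),\qquad \mu_y(\|x-y\|)\sim e^{-h(y)}f(\|z\|).\tag{14}$$

*Proof.* We have $\psi(x)=L+O(\ell^3)$. Thus $\|x\|$ has order $L^{1/\beta}$ and $\|y-x\|/\|x\|=O(\ell^3/L)$. By homogeneity and smoothness, both $\|\nabla\psi(x)\|$ and $\gamma(y)$ equal $\gamma(x)(1+O(\ell^3/L))$. The Hessian of $\psi$ is $O(L^{1-2/\beta})$ on the segment from $x$ to $y$. Taylor's formula gives

$$\psi(y)=\psi(x)-\nu(x)^Tz+O(\ell^6/L).$$

This proves (12), and integration gives (13).

To obtain (14), apply (13) at both $x$ and $y$. Replacing $\gamma(x)$ by $\gamma(y)$ in the argument of $f$ changes its value by a factor $1+o(1)$, because (7) implies

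$$1\le\frac{f((1+\delta)t)}{f(t)}\le(1+\delta)^ne^{\delta t}\qquad(\delta\ge0).\qquad\square$$

**Lemma 5.** *Uniformly for $|H|\le\ell^3$, the image of $\mu$ under $h$ has density $(1+o(1))a_\psi L^me^{-H}$ at $H$, and*

$$\mu(\{h>H\})\sim a_\psi L^me^{-H}.$$

*Proof.* Write $x=s^{1/\beta}\theta$ with $\psi(\theta)=1$. By the coarea formula,

$$dx=s^{n/\beta-1}\|\nabla\psi(\theta)\|^{-1}ds\,d\sigma(\theta).$$

For fixed $\theta$, the difference $h-s$ is constant. Since $Mp=\gamma^ne^{-h}$, we get

$$d\mu=L^m(s/L)^{n/\beta-1}\|\nabla\psi(\theta)\|^me^{-h}\,dh\,d\sigma(\theta).$$

For $h\ge-\ell^3$, the factor $(s/L)^{n/\beta-1}$ is $\exp(O((|h|+\ell)/L))$. Both claims follow by integration. □

## 6 Region $S_1$

In the central region, a logarithmic number of neighbors is enough.

**Lemma 6.** *There are constants $\tau\ge0$ and $c$ such that, on $\mathcal E$ and for $k\ge cL$, all sample points in $S_1$ belong to one component of $G_k$.*

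*Proof.* For $z\in S_1$, define $t$ by $V_nt^nMp(z)=ec_0L$. We claim that $\tau$ can be chosen so that $|\psi-\psi(z)|\le1$ on $B(z,9t)$ for every such $z$.

Suppose first that $\psi(z)\le L/2$. Then $t\le M^{-1/(3n)}$. If $\|z\|\le2$, the claim follows from the uniform continuity of $\psi$ on $B(0,3)$. If $\|z\|>2$, it follows because $\|\nabla\psi\|=O(L)$ on $B(z,9t)$.

In the remaining case, $L/2<\psi(z)\le2L$. The definition of $S_1$ gives $t\le ce^{-\tau/n}/\gamma(z)$, and $\|\nabla\psi\|\le c\gamma(z)$ on $B(z,9t)$. These constants do not depend on $\tau\ge0$, so a large $\tau$ proves the claim.

The claim implies $\mu_z(t)\ge c_0L$. Therefore $r(z)\le t$ and

$$\mu_z(9r(z))\le e^29^nc_0L.$$

The set $S_1$ is star-shaped, so Lemma 2 applies. □

## 7 Region $S_2$

The expected number of points in $S_2$ is only a power of $L$. Balls of mass about $\ell^2$ are therefore large enough to supply each of them with a neighbor of smaller height.

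**Lemma 7.** *There is a constant $c_*\ge c_0$ such that, under (9), whp all sample points in $S_1\cup S_2$ belong to the largest component of $G_k$.*

*Proof.* For $x\in S_2$, put

$$v=\min\{h(x)-3,\,-2\log\ell\},\qquad B_x=B\left(x+\frac{h(x)-v}{\gamma(x)}\,\nu(x),\ \frac1{\gamma(x)}\right).$$

By (12), the heights in $B_x$ lie in $[v-2,v+2]$, and $\mu(B_x)\ge ce^{-v}\ge c\ell^2$. Lemma 5 gives $\mu(S_2)=O(L^n)$. The expected number of sample points $x\in S_2$ for which $B_x$ contains no sample point is thus $O(L^ne^{-c\ell^2})$, which tends to zero.

Let $X_i=x\in S_2$ and $X_j\in B_x$. By (14),

$$\max\{\mu_{ij},\mu_{ji}\}\le2e^{2-v}f(h(x)-v+1).$$

If $v=h(x)-3$, the right side is at most $2e^{5+\tau}f(4)L$. This is at most $k/2$ when $c_*$ is large. If $v=-2\log\ell$, then by (11) the right side is at most

$$c\,\ell^{4+m/2}e^{h_k}=c\,k\,\ell^{m/2-n}\le k/2.$$

On $\mathcal E$ the two points are adjacent in either case, and $h(X_j)\le h(X_i)-1$.

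Repeating this step leads from any sample point of $S_2$ to one in $S_1$. If $c_*$ also exceeds the constant of Lemma 6, all sample points of $S_1\cup S_2$ then lie in one component. Finally, $\mu(S_3)=O(L^n)$, so whp this component has more than $M/2$ points. □

## 8 Region $S_3$

Assume (9). By Lemma 5, whp no sample point has height greater than $n\ell$. It is therefore enough to consider

$$S_3'=\{h_k<h\le n\ell\}.$$

We call $W_x=B(x,\ell^2/\gamma(x))$ the *window* of $x$. All values of $\gamma$ are comparable and $Mp=\gamma^ne^{-h}$. Hence, for every fixed $b\ge1$, every $x\ne0$ and every $H$,

$$\mu\left(\{h>H\}\cap B(x,b\ell^2/\gamma(x))\right)\le c\,\ell^{2n}e^{-H}.\tag{15}$$

Together with (10), the next lemma shows that whp a point of $S_3'$ can be listed only from inside its window.

**Lemma 8.** *If $x\in S_3'$, $h(y)\le n\ell$ and $y\notin W_x$, then $\mu_y(\|x-y\|)>4L^n$.*

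*Proof.* If $h(y)\ge-2\ell^2$, put $y'=y$. Otherwise, let $y'$ be the first point of height $-2\ell^2$ on the segment from $x$ to $y$. It exists because $h$ is continuous away from the origin and is less than $-2\ell^2$ near the origin. By (12), this point is outside $W_x$.

In both cases $-2\ell^2\le h(y')\le n\ell$ and $\gamma(y')\|x-y'\|\ge c\ell^2$. Since $y'$ lies on the segment,

$$B(y',\|x-y'\|)\subset B(y,\|x-y\|).$$

By (13), the smaller ball has mass at least $\frac12e^{-n\ell}f(c\ell^2)$. This exceeds every fixed power of $L$. □

For fixed $q\in[1/2,2]$ and $x\in S_3'$, define

$$D_x=\left\{x+\frac z{\gamma(x)}:\ \|z\|\le\ell^2,\ \ e^{-h(x)+\nu(x)^Tz}f(\|z\|)\le qk\right\}.$$

Let $Z_q$ be the number of sample points $x\in S_3'$ for which $D_x$ contains no other sample point. We first compute its factorial moments and then compare it with $U_k$ and $J_k$.

**Lemma 9.** *For every fixed integer $j\ge1$,*

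$$E[Z_q(Z_q-1)\cdots(Z_q-j+1)]\sim(\lambda_k/q)^j.$$

*Proof.* 1. *The mass of $D_x$*

Put $H=h(x)$ and $T=qke^H$, so that $L/2\le T\le2L^{2n}$. The part of the integral (8) with $\|z\|>\ell^2$ is at most

$$T\int_{\|z\|>\ell^2}\frac{dz}{f(\|z\|)}=o(1).$$

Thus (11) and (12) give, uniformly on $S_3'$,

$$\mu(D_x)\sim e^{-H}\Phi(T)\sim\sqrt s\left(\frac{H+\log k}{2\log k}\right)^{m/4},\qquad s=qk(8\pi\log k)^{m/2}e^{-H}.\tag{16}$$

In particular, $\mu(D_x)\le\ell^c$.

2. *Integration over $x$*

We use $s$ as the variable of integration. Its range expands to $(0,\infty)$ as $M\to\infty$, by (9) and the definition of $h_k$. By Lemma 5, the image of $\mu$ has density $(1+o(1))\lambda_k/(2q)$ on this range.

Since $\log k\ge\ell$, the ratio $(H+\log k)/(2\log k)$ tends to one for each fixed $s$, and it is at least $1-o(1)$ on the whole range. Dominated convergence, with the bound $e^{-\sqrt s/2}$, gives

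$$\int_{S_3'}e^{-\mu(D_x)}d\mu(x)\sim\frac{\lambda_k}{2q}\int_0^\infty e^{-\sqrt s}ds=\frac{\lambda_k}q.\tag{17}$$

3. *Several points*

The factorial moment equals $M(M-1)\cdots(M-j+1)M^{-j}$ times an integral over $(S_3')^j$ with respect to $\mu^{\otimes j}$. The integrand is the probability that $X_1,\dots,X_j$ are all counted by $Z_q$, given their positions $x_1,\dots,x_j$. When the windows are disjoint, this probability is

$$\left(1-\frac1M\sum_{i=1}^j\mu(D_{x_i})\right)^{M-j}\sim\prod_{i=1}^je^{-\mu(D_{x_i})}.$$

For $j\ge2$, Lemma 5 and (15) bound the measure of the tuples with two intersecting windows by

$$c\,\mu(S_3)^{j-1}\ell^{2n}e^{-h_k}\le\ell^cL^{m(j-1)}k^{-j}=o(\lambda_k^j).$$

On those tuples both the integrand and the product lie in $[0,1]$. The claim now follows from (17). □

Let $Z'$ count the sample points of $S_3'$ whose window contains another sample point of $S_3$. By (15) and Lemma 5,

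$$E[Z']\le\ell^cL^mk^{-2}=o(\lambda_k).\tag{18}$$

**Lemma 10.** *For every fixed $0<\epsilon<1/2$, whp*

$$Z_{1+\epsilon}\le U_k\le J_k\le Z_{1-\epsilon}+Z'.$$

*Proof.* We first sharpen (10). By the Chernoff bounds, each of the implications

$$\mu_{ij}\le(1-\epsilon/2)k\ \Longrightarrow\ \rho(i,j)\le k,\qquad \mu_{ij}\ge(1+\epsilon/2)k\ \Longrightarrow\ \rho(i,j)>k\tag{19}$$

fails with probability at most $e^{-c\epsilon^2k}\le M^{-c\epsilon^2}$, given $X_i$ and $X_j$. By Lemma 5, the expected number of pairs with both heights above $-2\ell^2$ is $M^{o(1)}$. Hence whp (19) holds for all those pairs. They include every pair formed by a point of $S_3'$ and a point in its window. We assume this event, together with $\mathcal E$, the conclusion of Lemma 7, and the absence of heights above $n\ell$.

Suppose that $X_j$ is counted by $Z_{1+\epsilon}$, and let $i\ne j$. If $X_i\in W_{X_j}$, then (12) and (14) give $\mu_{ij}\ge(1+\epsilon/2)k$. Otherwise Lemma 8 gives $\mu_{ij}>4k$. In both cases $\rho(i,j)>k$, so $X_j$ is an antihub. This proves the first inequality. The second holds because antihubs are isolated in $G_k$.

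For the third inequality, let $X_j\in S_3'$ be counted by neither $Z_{1-\epsilon}$ nor $Z'$. Its window then contains a point $X_i\notin S_3$ with $\mu_{ij}\le(1-\epsilon+o(1))k$. Since $h(X_i)<h(X_j)$, Equation (14) gives the same bound for $\mu_{ji}$. By (19) the two points are adjacent, so $X_j$ belongs to the largest component. □

Exact equality of the thresholds requires a statement that holds simultaneously for many values of $k$.

**Lemma 11.** *Let $n\ge3$, $k_0=\lceil\kappa_M/\ell\rceil$ and $k_1=\lfloor\ell\kappa_M\rfloor$. Then whp $U_k=J_k$ for every integer $k\in[k_0,k_1]$.*

*Proof.* As $m\ge2$, both $k_0$ and $k_1$ satisfy (9). Define the regions using $k_0$. Then $h_{k_0}=m\ell+O(\log\ell)$ and $\mu(S_3)\le\ell^c$.

By (15), the expected number of sample points of $S_3'$ whose window contains another sample point of height above $\ell/2$ is at most $\ell^cL^{-1/2}$. Whp there are none. We assume this, together with $\mathcal E$, the conclusion of Lemma 7 for $k_0$, and the absence of heights above $n\ell$. The graphs increase with $k$, so for every $k\ge k_0$ the largest component of $G_k$ contains all sample points of $S_1\cup S_2$.

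Let $k\in[k_0,k_1]$, and suppose that $X_j\in S_3'$ is not an antihub. Choose $i$ with $\rho(i,j)\le k$. By (10), $\mu_{ij}\le4k_1$, so Lemma 8 places $X_i$ in the window of $X_j$. Consequently $h(X_i)\le\ell/2<h_{k_0}$, and $X_i$ belongs to the largest component. By (14),

$$\mu_{ji}\le2e^{h(X_i)-h(X_j)}\mu_{ij}\le8L^{1/2}k_1e^{-h_{k_0}}\le L^{1/2}\ell^c\le k/2.$$

Thus $\rho(j,i)\le k$ as well, and the two points are adjacent. Every point outside the largest component is therefore an antihub. The converse holds because antihubs are isolated. □

## 9 Proof of Theorems 2 and 3

Let $n\ge3$. Suppose first that $k\ge c_*L$ and $k/\kappa_M\to0$. Then (9) holds and $\lambda_k\to\infty$. Lemma 9 with $j=1,2$ gives

$$E[Z_q]\sim\lambda_k/q,\qquad \operatorname{Var}Z_q=o(\lambda_k^2).$$

Hence $Z_q/\lambda_k\to1/q$ in probability, and $Z'/\lambda_k\to0$ in probability by (18). Applying Lemma 10 and letting $\epsilon\to0$ proves the first part of Theorem 3.

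Suppose next that $k/\kappa_M\to t\in(0,\infty)$. Then $\log k\sim m\ell$ and $\lambda_k\to1/t$. By Lemma 9 and the method of moments, $Z_q$ converges in law to the Poisson distribution with mean $1/(qt)$. Also, $Z'=0$ whp. Using Lemma 10 and letting $\epsilon\to0$, we find that $U_k$ converges to the Poisson distribution with mean $1/t$. Lemma 11 gives $U_k=J_k$ whp, which completes Theorem 3.

Taking $k=\lfloor t\kappa_M\rfloor$, we obtain

$$P(K_{\rm in}\le t\kappa_M)=P(U_k=0)\to e^{-1/t}.$$

In particular, $k_0\le K_{\rm in}\le k_1$ whp. Lemma 11 can therefore be used at the random value $k=K_{\rm in}$, where it gives $J_k=U_k=0$. Thus $K_{\rm mut}\le K_{\rm in}$ whp, and (2) proves Theorem 2 for $n\ge3$.

Finally, let $n=2$ and $k=\lceil c_*L\rceil$. Then (9) holds and $\lambda_k=O(\ell^{-1/2})$. By Lemma 9 and (18), whp $Z_{3/4}=Z'=0$. Lemma 10 with $\epsilon=1/4$ shows that $G_k$ is connected whp. □

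## 10 Proof of Theorem 4

We now drop (3) and let $p$ be any log-concave density. Prékopa's theorem [13] states that a marginal of a log-concave function is log-concave. The set $\{(x,t,y):\|y-x\|\le t\}$ is convex, so $\mu_x(t)$ is log-concave jointly in $(x,t)$. In particular, $r$ is convex, because its epigraph is $\{(x,t):\mu_x(t)\ge c_0L\}$.

For $0<s\le R$, a ball of radius $R$ can be covered by at most $(3R/s)^n$ balls of radius $s$ centered in it. Therefore

$$r\ge s\ \text{ on }B(z,R)\quad\Longrightarrow\quad\mu_z(R)\le(3R/s)^nc_0L.\tag{20}$$

Let $M^{1/3}\le k\le M-1$, put $\delta=64n\ell/L$, and define

$$F=\{x:\ \mu_x((2+6\delta)r(x))>k/2\}.$$

The next lemma replaces Sections 6 and 7. It uses a penalized minimization in the manner of Ekeland [8].

**Lemma 12.** *On $\mathcal E$, all sample points outside $F$ belong to one component of $G_k$.*

*Proof.* For $x\in\mathbb R^n$, let $z(x)$ minimize

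$$z\mapsto r(z)+(1-\delta)\sqrt{\|z-x\|^2+\delta^2r(x)^2}.$$

This function is strictly convex and tends to infinity, so the minimizer exists and is unique. Comparison with the value at $x$ gives

$$r(z(x))+\|z(x)-x\|\le\frac{1+\delta}{1-\delta}\,r(x)\le(1+3\delta)r(x).\tag{21}$$

The minimizers are thus locally bounded. Uniqueness and the joint continuity of the minimized function then imply that $z(x)$ is continuous. Hence $C=z(\mathbb R^n)$ is connected.

The penalty is $(1-\delta)$-Lipschitz, so every $z\in C$ satisfies

$$r(y)\ge r(z)-(1-\delta)\|y-z\|\qquad\text{for all }y.$$

In particular, $r\ge\delta^2r(z)$ on $B(z,(1+\delta)r(z))$. By (20),

$$\frac{\mu_z((1+\delta)r(z))}{\mu_z(r(z))}\le(6/\delta^2)^n\le L^{2n}.$$

The concavity of $t\mapsto\log\mu_z(t)$ extends this bound to

$$\mu_z(9r(z))\le c_0L\cdot L^{16n/\delta}=c_0LM^{1/4}\le k/2.$$

Lemma 2 therefore applies to $C$ and singles out a component.

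By (21), every ball $B(x,(1+3\delta)r(x))$ contains a point of that component. Let $x=X_i\notin F$, and let $X_j$ be such a point. If $j\ne i$, the balls defining $\mu_{ij}$ and $\mu_{ji}$ both lie in $B(x,(2+6\delta)r(x))$. By (10), $X_i$ and $X_j$ are adjacent. □

It remains to show that $F$ is unlikely to contain a sample point.

**Lemma 13.** *Uniformly for $M^{1/3}\le k\le M-1$,*

$$\mu(F)\le L^{c(n)}(M^\eta/k)^{(2n-1)/n}+o(1).$$

*Proof.* Every log-concave density satisfies $p(x)\le ae^{-b\|x\|}$ for some $a,b>0$ [7, Lemma 1]. We can thus choose $R=cL$ so that $\mu(\mathbb R^n\setminus B(0,R))=o(1)$. On $B(0,R)$ we have $r\le2R$.

We record three properties of a point $x\in F$. First, $\mu_x(3r(x))>k/2$ and $p$ is bounded, so

$$r(x)\ge c(k/M)^{1/n}.\tag{22}$$

Second, some $y\in B(x,3r(x))$ has $r(y)<r(x)/4$. Otherwise (20) would give $\mu_x(3r(x))\le36^nc_0L<k/2$.

Third, we compare the slopes of the concave function $\log\mu_x$ between the radii $\delta r(x)$, $r(x)$ and $(2+6\delta)r(x)$. This gives

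$$\mu_x(\delta r(x))\le c_0L\left(\frac{2c_0L}k\right)^{\frac{1-\delta}{1+6\delta}}\le\frac{2c_0^2L^2M^{7\delta}}k\le\frac{L^{c(n)}}k.\tag{23}$$

For $s$ an integer power of two, set

$$F_s=\{x\in F\cap B(0,R):\ s<r(x)\le2s\},\qquad C_s=\{y:\ r(y)\le s/2\}.$$

Suppose that $F_s$ is nonempty, so that $s\le2R$. The set $C_s$ is closed and convex. It lies in $B(0,2R)$, because every ball of mass $c_0L$ meets $B(0,R)$. By the second property, each point of $F_s$ is within distance $6s$ of $C_s$. That distance exceeds $s/2$, because $r$ is 1-Lipschitz.

Take a maximal $\delta s$-separated subset of $F_s$. The balls of radius $\delta s/2$ around its points have disjoint interiors and lie in

$$(C_s+B(0,7s))\setminus C_s.$$

By Steiner's formula and the monotonicity of intrinsic volumes [15], the volume of this shell is at most that of the corresponding shell around $B(0,2R)$, which is $O(R^{n-1}s)$. The separated set therefore has at most $c\delta^{-n}(R/s)^{n-1}$ points.

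The balls of radius $\delta s$ around these points cover $F_s$, so (23) gives

$$\mu(F_s)\le L^{c(n)}s^{1-n}k^{-1}.$$

Here factors depending on $p$ have been absorbed into one extra power of $L$. By (22), only values $s\ge c(k/M)^{1/n}$ occur. Summing the geometric series yields

$$\mu(F\cap B(0,R))\le L^{c(n)}(M/k)^{(n-1)/n}k^{-1},$$

which is the claimed bound. □

*The upper bound.* We have $1/3\le\eta<1/2$. Take $k=\lfloor M^\eta L^b\rfloor$ with $b$ sufficiently large in terms of $n$. Lemma 13 gives $\mu(F)\to0$, so whp $F$ contains no sample point. By Lemma 12, $G_k$ is connected whp.

*The lower bound.* Put $t_j=2-2^{1-j}$ for $j\ge1$. Let $\phi$ be the function that is continuous on $[0,2)$, vanishes on $[0,1]$, has slope

$$g_j=M_j^{1/(2n-1)}$$

on $[t_j,t_{j+1}]$, and equals $+\infty$ on $[2,\infty)$. We choose the increasing integers $M_j$ recursively so that

$$\log\log M_j\ge\phi(t_j),\qquad 2^{-j}g_j\ge2\log M_j.$$

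This is possible because $\phi(t_j)$ depends only on the earlier choices. The function $\phi$ is convex and nondecreasing, so the density $p(x)=c_\phi e^{-\phi(\|x\|)}$ is log-concave.

Let $M=M_j$ and $g=g_j$, and note that $g^{n-1}=M/g^n=M^\eta$. For this example we define the height by

$$h(x)=g(\|x\|-t_j)-\log Q,\qquad Q=c_\phi M^\eta e^{-\phi(t_j)}.$$

We have $\eta L-\ell-O(1)\le\log Q\le\eta L+O(1)$. The density is a nonincreasing function of $h$, and our choice of $M_j$ gives

$$Mp(x)=g^ne^{-h(x)}\qquad\text{when }-\eta L+2\ell\le h(x)\le L.\tag{24}$$

Put $H=\eta L-\ell$. By (24), the following three statements hold whp as $j\to\infty$.

1. No sample point has height above $L$. Indeed, the support is bounded, so the expected number of such points is $O(g^n/M)=o(1)$.
2. The shell $\{H\le h\le H+1\}$ contains a sample point, since its mass has order $g^{n-1}e^{-H}=L$.
3. No sample point in this shell is within distance $2L/g$ of another sample point of height above $(n+2)\ell$. The expected number of such pairs is $O(L\cdot L^n\cdot L^{-n-2})=o(1)$.

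Let $x$ be a sample point in the shell, let $y$ be any other sample point, and put $t=g\|x-y\|$. If $t\le2L$, then $h(y)\le(n+2)\ell$ and $t\ge H-h(y)$. If $t>2L$, then $h(y)-t\le-L$. In both cases $t\ge1$ and

$$h(y)-t\le H':=-\eta L+(2n+5)\ell.$$

Move from $y$ toward the origin by the distance $\min\{(t-1)/g,\|y\|\}$. The ball of radius $1/g$ around the resulting point lies in $B(y,\|x-y\|)$. On this small ball,

$$h\le\max\{h(y)-t+2,\ h(0)+1\}\le H'+2.$$

By (24) and the monotonicity of the density,

$$\mu_y(\|x-y\|)\ge V_ne^{-H'-2}=V_ne^{-2}M^\eta L^{-2n-5}.$$

This exceeds $4k$ for $k=\lfloor M^\eta L^{-2n-6}\rfloor$. On $\mathcal E$, Equation (10) shows that no sample point $y$ lists $x$. Thus $K_{\rm in}>k$ whp along the sequence $(M_j)$, and Theorem 4 follows. □
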